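# ℓ₁-regularized linear regression: Gaussian universality without a model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the lasso with the estimator obtained by replacing the empirical noise with a Gaussian vector and the sample covariance with the true one. We assume only subexponential marginals: the covariates may depend on one another arbitrarily, and there is no linear model, sparsity or eigenvalue condition. For $\ell_1$ radius $b$ and sample size $n$, the two estimators can be coupled to within $(b^2/n)^{1/3}$ in prediction norm, up to logarithms, and the exponent $1/3$ is optimal. If the conditional variance of the response is bounded below, their prediction errors are asymptotically equal as soon as the Gaussian error exceeds $b^2/n$ by a polylogarithmic factor. An oracle inequality for cross-validation follows.

## 1 Introduction

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $f_\beta=\langle X,\beta\rangle$ and $\ell_\beta=(f_\beta-Y)^2$. Let $P$ and $P_n$ be the true and empirical means, and let $\|\cdot\|$ be the norm of $L_2(P)$. Given $0\le b\le\sqrt n$ and $\lambda\ge0$, the lasso is any measurable choice of

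$$\hat\beta\in\operatorname{argmin}_{\|\beta\|_1\le b}\Big(P_n\ell_\beta+\frac{\lambda}{\sqrt n}\|\beta\|_1\Big).\tag{1.1}$$

Let $\beta^*$ solve the same problem with $P$ in place of $P_n$. Put $\hat f=f_{\hat\beta}$, $f^*=f_{\beta^*}$ and

$$\rho=(1+b)^2/n .$$

Greenshtein and Ritov [12] proposed judging $\hat\beta$ by its predictions alone, with no model linking $Y$ to $X$. Bartlett, Mendelson and Neeman [1] proved that for $\lambda=0$ and subexponential covariates, the sample error $P\ell_{\hat\beta}-P\ell_{\beta^*}$ is at most $\sqrt\rho$, up to logarithms. The power of $n$ is optimal in the worst case [11]. For a given distribution, however, the error may be far smaller, and it is the actual error that decides which of two values of $b$ or $\lambda$ is better. Our aim is to compute that error under marginal assumptions of the kind used in [1].

Exact descriptions of the lasso are available in fixed dimension [17] and for Gaussian designs [2, 3, 14, 21]. Their extensions require structure: independent entries [15], independent blocks [18], linear images of matrices with independent entries [23], or asymptotically normal projections [25]. Without such structure universality can fail [30]. Much of that work concerns errors of constant order, and is complementary to the regime $\rho\to0$ studied here.

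Two other lines of work are close to ours. The error of an empirical minimizer is known to concentrate [4, 29], but its location is expressed through suprema of the original empirical process. Maxima of $d$ linear forms satisfy a central limit theorem [6], now with nearly optimal rates for general covariances [7, 22]. The lasso, though, optimizes over a continuum, and its solution may mix polynomially many covariates.

To define the Gaussian counterpart of (1.1), fix a function $f_0$ of $X$ from which errors are measured. Let $\xi=Y-f_0$, and let $G$ be a centered Gaussian vector with the covariance of $\xi X$. Set

$$\tilde\beta\in\operatorname{argmin}_{\|\beta\|_1\le b}\Big(P\ell_\beta+\frac{\lambda\|\beta\|_1-2\langle G,\beta\rangle}{\sqrt n}\Big),\qquad \tilde f=f_{\tilde\beta},\qquad R_n=\mathbb E\|\tilde f-f_0\|^2.\tag{1.2}$$

For isotropic $X$, for example, $\tilde\beta$ is a soft thresholding of $\mathbb E(YX)+G/\sqrt n$.

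**Assumption 1.1** *The coordinates of $X$, the response $Y$ and the function $f_0$ have $\psi_1$ norms at most $M$, where $M\ge1$.*

For $f_0=\mathbb E(Y|X)$, the condition on $f_0$ follows from the one on $Y$. The same is true for $f_0=f^*$, up to a constant, when $X$ is log-concave.

Put $\Lambda=2M\log(2nd)/\sigma$, where $\sigma=1$ unless (1.3) below is assumed. We write $x\lesssim y$ if $x\le\Lambda^cy$ for an absolute constant $c$. Let $\mathcal W(\hat f,\tilde f)$ be the infimum of $\mathbb E\|\hat f-\tilde f\|$ over all couplings.

**Theorem 1.1** *Under Assumption 1.1,*

$$\mathcal W(\hat f,\tilde f)\lesssim\rho^{1/3}+(\rho R_n)^{1/4}.$$

*If $f_0=f^*$, then $R_n\lesssim\sqrt\rho$, and hence $\mathcal W(\hat f,\tilde f)\lesssim\rho^{1/3}$.*

The bound in [1] places $\hat f$ within $\rho^{1/4}$ of $f^*$. On that scale, then, the whole law of the lasso is given by (1.2). At the scale $\rho^{1/3}$ this stops being true.

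**Theorem 1.2** *There are distributions, one for each large $n$, with $d\le n$, $\|X\|_\infty\le1$ and $|Y|\le20$, and numbers $a_n$ of order $n^{-2/3}/\log n$, such that for $b=1$, $\lambda=0$ and $f_0=f^*$,*

$$\frac{\|\hat f-f^*\|^2}{a_n}\to\frac9{10},\qquad\frac{\|\tilde f-f^*\|^2}{a_n}\to\frac34$$

*in probability, and $R_n/a_n\to3/4$. In particular, $\mathcal W(\hat f,\tilde f)\ge c\,n^{-1/3}/\sqrt{\log n}$.*

In this example most responses are noiseless. When all of them carry some noise, the approximation holds down to errors of order $\rho$.

**Theorem 1.3** *Suppose that Assumption 1.1 holds and that, for some $0<\sigma\le1$,*

$$\operatorname{Var}(Y|X)\ge\sigma^2\quad\text{almost surely}.\tag{1.3}$$

*Let $\varepsilon_n=(\rho/(R_n+\rho))^{1/12}$. Then*

$$\mathcal W(\hat f,\tilde f)+\mathbb E\Big|\|\hat f-f_0\|-\sqrt{R_n}\Big|\lesssim\varepsilon_n\sqrt{R_n+\rho}.$$

*If $\lambda=0$, then also $\mathbb E\big|P\ell_{\hat\beta}-\mathbb EP\ell_{\tilde\beta}\big|\lesssim\varepsilon_n(R_n+\rho)$.*

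Take $\lambda=0$ and $f_0=f^*$, and let $r_n=\mathbb EP\ell_{\tilde\beta}-P\ell_{\beta^*}$, which is at least $R_n$. Along any sequence of distributions as in Theorem 1.3,

$$\frac{P\ell_{\hat\beta}-P\ell_{\beta^*}}{r_n}\to1\quad\text{in }L_1\qquad\text{whenever}\qquad\frac{r_n}{\Lambda^c\rho}\to\infty .$$

This identifies the sample error with its leading constant. The term $\rho$ cannot be removed (Section 4.2). We do not claim that the exponent $1/12$ or the powers of $\Lambda$ are sharp, and our tail condition on $Y$ is stronger than the square integrability needed in [1].

The proofs rest on a comparison theorem for convex programs over a simplex. After entropic smoothing, the non-Gaussian correction is a sum of diagonal entries of a Hessian, weighted by centered multipliers. A quadratic process estimate bounds this sum in terms of the square roots of the eigenvalues. The main new step, Lemma 3.2, controls those eigenvalues at every scale by encoding the gradient map.

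## 2 Preliminaries

Throughout, $n\ge2$ and $c$ denotes positive absolute constants. We write $|\cdot|$ for Euclidean norm and for cardinality. An event has *high probability* if its complement has probability at most $(2nd)^{-100}$. Whenever we integrate an estimate that holds with high probability, the variable being estimated has second moment $\lesssim(nd)^{10}$. The exceptional event therefore contributes $\lesssim1$, and we do not mention it again.

The following estimates go back to [13, 27].

**Lemma 2.1** *Let $z_1,\dots,z_m\in\mathbb R^N$ satisfy $\|z_i\|_\infty\le B$, with $\log(mN)\lesssim1$. Put $|v|_z^2=\sum_i\langle z_i,v\rangle^2$.*

*(i) If the $z_i$ are fixed and $\phi_i$ are independent centered variables with $|\phi_i|\le5$, then with high probability, for all $v$,*

$$\Big|\sum_i\phi_i\langle z_i,v\rangle^2\Big|\lesssim\min\{|v|_z^2,\ B\|v\|_1|v|_z\}.$$

*(ii) If the $z_i$ are i.i.d. and $s(v)^2=\mathbb E|v|_z^2$, then with high probability, for all $v$,*

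$$\big||v|_z^2-s(v)^2\big|\lesssim B\|v\|_1\big(s(v)+B\|v\|_1\big).$$

**Proof.** By homogeneity, take $\|v\|_1=1$. Let $d_\infty(v,v')=\max_i|\langle z_i,v-v'\rangle|$. By [1, Lemma 4.1], Talagrand's functional satisfies $\gamma_2(B_1^N,d_\infty)\le cB\log^2(2mN)=:\Gamma$.

On $\{v\in B_1^N:|v|_z\le r\}$, the process in (i) is subgaussian for the metric $cr\,d_\infty$. Generic chaining [1, Theorem 2.3] shows that its supremum is $\lesssim rB$ with high probability.

On $\{v\in B_1^N:s(v)\le r\}$, the expected supremum in (ii) is at most $c\max(r\Gamma,\Gamma^2)$ by [1, Theorem 3.4]. The summands are bounded by $B^2$ and have total variance at most $B^2r^2$. By Talagrand's inequality [28], the supremum is $\lesssim rB+B^2$ with high probability.

Apply these bounds for $r=B,2B,4B,\dots$ up to $2B\sqrt m$. In (i), the trivial bound $5|v|_z^2$ gives the first term of the minimum and covers the case $|v|_z\le B$. ∎

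**Lemma 2.2** *It suffices to prove Theorem 1.3 and the displayed bound in Theorem 1.1 when $f_0$ is an arbitrary random variable, $\|X\|_\infty,|f_0|,|\xi|\le U$ with $1\le U\lesssim1$, and (1.3) is replaced by*

$$\operatorname{Var}(\xi f_\beta)\ge\tfrac14\sigma^2\|f_\beta\|^2\quad\text{for all }\beta.\tag{2.1}$$

**Proof.** Let $U=cM\log(2ndM/\sigma)$ with $c$ large, and let

$$E=\big\{\|X\|_\infty\le U,\ |f_0|\le U,\ \mathbb E(\xi^21_{|\xi|>U}|X)\le\sigma^2/4\big\}.$$

Put $X'=X1_E$, $f_0'=f_01_E$, $\xi'=\xi1_E1_{|\xi|\le U}$ and $Y'=f_0'+\xi'$. Under (1.3), the conditional standard deviation of $\xi'$ given $X$ is at least $\sigma/2$ on $E$. This gives (2.1) for the primed variables.

The two samples coincide with high probability, and every scalar variable changes by at most $(2nd)^{-20}$ in $L_4$. Couple $G$ and $G'$ with the joint covariance of $(\xi X,\xi'X')$. Since $b\le\sqrt n$, the two objectives in (1.2) differ, uniformly in $\beta$, by a variable of mean $\lesssim n^{-15}$. Strong convexity in $f_\beta$ gives $\mathbb E\|f_{\tilde\beta}-f_{\tilde\beta'}\|^2\lesssim n^{-15}$. Thus $R_n$ and all the distances and expected risks in the theorems change by $\lesssim n^{-2}$. ∎

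## 3 A comparison theorem on the simplex

Let $\mathcal H$ be a Euclidean space, let $V:\mathbb R^N\to\mathcal H$ be linear with $N\le3d$, and let $\Delta\subset\mathbb R^N$ be the probability simplex. Let $q(\alpha)$ be the sum of an arbitrary linear function and $\Psi(V\alpha)$, where $\Psi$ is $C^2$ and $I\preceq\nabla^2\Psi\preceq3I$. For $\theta\ge0$ define

$$F_\theta(w)=\max_{\alpha\in\Delta}\Big(\langle w,\alpha\rangle-q(\alpha)-\theta\sum_j\alpha_j\log\alpha_j\Big).$$

These functions are convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $0\le F_\theta-F_0\le\theta\log N$.

Let $Z\in\mathbb R^N$ be a centered random vector. Assume that, for some $1\le B\lesssim\sqrt n$ and all $j$ and $v$,

$$\|Z\|_\infty\le B,\qquad\|Ve_j\|\le B\sqrt n,\qquad n\,\mathbb E\langle Z,v\rangle^2\lesssim\|Vv\|^2.\tag{3.1}$$

Let $S$ be the sum of $n$ independent copies of $Z$, and let $\tilde S$ be the centered Gaussian vector with the same covariance. Let $G_0$ be an independent standard Gaussian vector in $\mathcal H$.

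**Theorem 3.1** *(a) We have $|\mathbb EF_0(S)-\mathbb EF_0(\tilde S)|\lesssim B^{4/3}n^{1/3}$.*

*(b) If $1\lesssim\tau_0\le1$ and $\omega_*=B^2+\mathbb EF_0(\tilde S+\tau_0V^*G_0)-F_0(0)$, then $|\mathbb EF_0(S)-\mathbb EF_0(\tilde S)|\lesssim B^{1/3}\omega_*^{5/6}$.*

### 3.1 The spectrum of the Hessian

Fix $\theta$ with $B^2\le\theta\lesssim n$ and write $F=F_\theta$. The maximizer $\alpha=\nabla F(w)$ has positive coordinates; let $D=\operatorname{diag}(\alpha)$. By the implicit function theorem, $F$ is $C^2$ and

$$\langle\nabla^2F(w)z,z\rangle=\max_{\sum_jv_j=0}\big(2\langle z,v\rangle-\mathcal A(v)\big),\tag{3.2}$$

where $\mathcal A(v)=\theta|D^{-1/2}v|^2+\langle\nabla^2\Psi(V\alpha)Vv,Vv\rangle$. The maximum is attained at $v=\nabla^2F(w)z$ and equals $\mathcal A(v)$. By the Cauchy–Schwarz inequality,

$$\mathcal A(v)\ge\theta\|v\|_1^2+\|Vv\|^2,\qquad\text{so that}\qquad\langle\nabla^2F(w)z,z\rangle\le\|z\|_\infty^2/\theta.\tag{3.3}$$

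For $a>0$, let $\kappa_a(w)$ be the number of singular values of $VD^{1/2}$ whose squares exceed $a$. Then

$$\kappa_a(w)\le B^2n/a,\qquad\kappa_\theta(w)\le1+4\operatorname{tr}\big(V\nabla^2F(w)V^*\big).\tag{3.4}$$

The first bound holds because $\sum_j\alpha_j\|Ve_j\|^2\le B^2n$. For the second, let $y$ be orthogonal to $\sqrt\alpha$ and lie in the span of the right singular vectors counted by $\kappa_\theta$. Put $x=VD^{1/2}y$. Testing (3.2) with $z=V^*x$ and $v=D^{1/2}y/4$ gives $\langle V\nabla^2F\,V^*x,x\rangle\ge\|x\|^2/4$. These $x$ form a space of dimension at least $\kappa_\theta-1$.

Now let $A$ be an $N\times m$ matrix with entries bounded by $B$ and columns $z_1,\dots,z_m$. Let $g$ be standard Gaussian in $\mathbb R^m$, and put

$$w=w_0+Ag,\qquad H=A^*\nabla^2F(w)A.$$

**Lemma 3.2** *Let $A$ and $w_0$ be fixed, with $\log m\lesssim1$. There is $1\le L\lesssim1$ such that for all $0<s\le\theta$, $a\ge\theta$ and $T\ge1$,*

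$$\mathbb E\log\det(I+sH)\le L\Big(Tsa+1+\mathbb E\kappa_a(w)+\mathbb E\log\det(I+sH/T)\Big).$$

**Proof.** Let $A_j\in\mathbb R^m$ be the rows of $A$, and put $u=A^*\nabla F(w)=\sum_j\alpha_jA_j$. The map $g\mapsto g+su$ is a diffeomorphism with Jacobian $I+sH$. Writing $\mathsf h$ for differential entropy, we get

$$\mathsf h(g+su)=\mathsf h(g)+\mathbb E\log\det(I+sH).$$

Suppose that $u'$ takes finitely many values, has Shannon entropy $\mathsf H(u')$, and satisfies $\mathbb E(u'|g)=u$. Then

$$\mathsf h(g+su)\le\mathsf H(u')+\mathsf h\big(g+s(u-u')\big)\le\mathsf H(u')+\frac m2\log2\pi+\frac12\mathbb E|g+s(u-u')|^2.$$

The cross term has mean zero, so

$$\mathbb E\log\det(I+sH)\le\mathsf H(u')+\frac{s^2}2\mathbb E|u-u'|^2.\tag{3.5}$$

We construct $u'$ by combining volume sampling [9] with Maurey's empirical method [26]. Put $\mu=4Ta/s$, $C=A^*DA$ and $K=D^{1/2}AA^*D^{1/2}/\mu$. Given $g$, choose $J\subset\{1,\dots,N\}$ with probability proportional to the principal minor $\det K_J$. Let $\Pi$ be the orthogonal projection onto the span of $(A_j)_{j\in J}$. We have

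$$\sum_Jt^{|J|}\det K_J=\det(I+tK),\qquad\det K_{J\cup\{j\}}=\frac{\alpha_j|A_j-\Pi A_j|^2}{\mu}\det K_J\quad(j\notin J).$$

Differentiate the first identity at $t=1$, and sum the second over $J$ and $j$. With $d_\mu=\operatorname{tr}\big(C(\mu+C)^{-1}\big)$, this gives

$$\mathbb E(|J|\mid g)=d_\mu,\qquad\mathbb E\Big(\sum_j\alpha_j|A_j-\Pi A_j|^2\,\Big|\,g\Big)=\mu d_\mu.$$

Expand $\Pi u$ in an orthonormal basis of the range of $\Pi$ that depends only on $J$. Round each coordinate at random, without bias, to an adjacent multiple of $1/s$. To the result add the average of $k=\lceil s^2\mu\rceil$ vectors $A_j-\Pi A_j$, with indices drawn independently from $\alpha$. Call the sum $u'$. It is unbiased, and

$$s^2\mathbb E|u-u'|^2\le\big(\tfrac14+s^2\mu/k\big)\mathbb Ed_\mu\le2\mathbb Ed_\mu.$$

It is determined by $|J|$, by $|J|+k$ indices, and by at most $|J|$ integers of absolute value at most $sB\sqrt m+1$. Hence $\mathsf H(u')\lesssim k+\mathbb Ed_\mu$, and (3.5) gives

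$$\mathbb E\log\det(I+sH)\lesssim Tsa+1+\mathbb Ed_\mu.$$

It remains to bound $d_\mu$. Let $\mathcal Y$ be the orthogonal complement of $\sqrt\alpha$ and of the right singular vectors counted by $\kappa_a$. For $y\in\mathcal Y$ we have $\mathcal A(D^{1/2}y)\le4a|y|^2$. Restricting the maximum in (3.2) to these vectors gives

$$4aH\succeq A^*D^{1/2}\Pi_{\mathcal Y}D^{1/2}A.$$

The right side differs from $C$ by a matrix of rank at most $\kappa_a+1$. By interlacing, and since $4a/\mu=s/T$ and $t/(1+t)\le\log(1+t)$,

$$d_\mu\le\kappa_a+1+\log\det(I+sH/T).\qquad∎$$

Put $r_0=\lceil\log_2(nN)\rceil$. For $0\le r\le r_0$ we shall use the rescaled pair $Z'=2^{-r}Z$, $n'=4^rn$. It satisfies (3.1) with the same $B$.

**Lemma 3.3** *Let $m$ be Poisson with mean at most $n'$, let the $z_i$ be independent copies of $Z'$, and let $w_0$ be independent of $(m,A,g)$. Suppose that either $\omega=B\sqrt n$, or $\omega\ge1$ and $\mathbb E\kappa_\theta(w)\lesssim\omega$. If $|\phi|\le5$ and $\mathbb E\phi(g_1)=0$, then*

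$$\Big|\mathbb E\sum_{i\le m}\phi(g_i)H_{ii}\Big|\lesssim\theta+\frac{B\omega}{\sqrt\theta}.$$

**Proof.** Let $\nu_l$ be the nonzero eigenvalues of $H$, with orthonormal eigenvectors $x_l$. Put $v_l=\nu_l^{-1/2}\nabla^2F(w)Ax_l$. Then

$$\mathcal A(v_l)=1,\qquad|v_l|_z^2=\nu_l,\qquad H_{ii}=\sum_l\langle z_i,v_l\rangle^2.$$

By (3.3), $\|v_l\|_1\le\theta^{-1/2}$ and $\|Vv_l\|\le1$. Lemma 2.1(i) is uniform in $v$, so with high probability

$$\Big|\sum_i\phi(g_i)H_{ii}\Big|\lesssim\sum_l\min\big\{\nu_l,\ B\sqrt{\nu_l/\theta}\big\}.\tag{3.6}$$

By Lemma 2.1(ii) and (3.1), there is an event $\mathcal G$ of high probability, determined by $A$, on which $m\lesssim n'$ and $|v|_z^2\lesssim\|Vv\|^2+B^2\|v\|_1^2$ for all $v$. On $\mathcal G$, every $\nu_l$ is at most a fixed number $\nu_*$ with $1\le\nu_*\lesssim1$. Define

$$\mathcal N(s)=\mathbb E\,1_{\mathcal G}\log\det(I+sH),\qquad\Theta=\sup_{1/\nu_*\le s\le\theta}\frac{\mathcal N(s)}{s\theta+\omega\sqrt s}<\infty.$$

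We claim that $\Theta\lesssim1$. For $s<1/\nu_*$, the bounds $t/2\le\log(1+t)\le t$ on $[0,1]$ give $\mathcal N(s)\le2s\nu_*\mathcal N(1/\nu_*)$. Therefore $\mathcal N(s)\le2\Theta(s\theta+\omega\sqrt s)$ for all $0<s\le\theta$.

For $1/\nu_*\le s\le\theta$, take $a=\theta+\omega/\sqrt s$ under the first hypothesis and $a=\theta$ under the second. In both cases $sa+1+\mathbb E\kappa_a\lesssim s\theta+\omega\sqrt s$, where the first case uses (3.4). Apply Lemma 3.2 conditionally on $(A,w_0)$ with $T=16L^2$. It gives $\Theta\le\Lambda^c+\Theta/2$, which proves the claim.

Finally, let $s$ range over the numbers $2^{-j}\theta/B^2$, $j\ge0$, that are at least $1/\nu_*$. For $0<\nu\le\nu_*$,

$$\min\big\{\nu,B\sqrt{\nu/\theta}\big\}\le c\sum_s\frac B{\sqrt{\theta s}}\log(1+s\nu).$$

To see this, use $s=\theta/B^2$ if $\nu\le B^2/\theta$, and $s\in[1/\nu,2/\nu]$ otherwise. Hence the expectation of (3.6) on $\mathcal G$ is

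$$\lesssim\sum_s\big(B\sqrt{s\theta}+B\omega/\sqrt\theta\big)\lesssim\theta+B\omega/\sqrt\theta.\qquad∎$$

### 3.2 Replacing the summands

Let $\gamma$ denote the standard Gaussian measure on $\mathbb R$, and also its density. Let $\mu$ be either the unit mass at $1$ or four times the law of $g_1/2$. Both choices have second moment one.

For $0\le t\le1$ and $0\le r\le r_0$, form the sum $\sum_ix_iZ_i'$, where $(x_i)$ is a Poisson process of intensity $n'(t\gamma+(1-t)\mu)$ and the $Z_i'$ are independent copies of $Z'$. We call these sums, together with $S$ and $\tilde S$, *hybrids*. Every hybrid $S'$ is centered and satisfies $\mathbb E\|S'\|_\infty\lesssim B\sqrt n$.

**Lemma 3.4** *Let $w_1=\tau V^*G_0$ with $\tau\ge0$. Suppose that either $\omega=B\sqrt n$, or $\omega\ge1$ and $\mathbb E\kappa_\theta(S'+w_1)\lesssim\omega$ for all hybrids $S'$. Then every hybrid satisfies*

$$|\mathbb EF_0(S'+w_1)-\mathbb EF_0(\tilde S+w_1)|\lesssim\theta+B\omega/\sqrt\theta.$$

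**Proof.** We may replace $F_0$ by $F$.

First we make the sample size Poisson. Let $S_k=Z_1+\dots+Z_k$. By convexity and exchangeability,

$$0\le\mathbb EF(S_k+w_1)-\mathbb EF(S_{k-1}+w_1)\le\frac1k\mathbb E\langle S_k,\nabla F(S_k+w_1)\rangle\lesssim\frac B{\sqrt k}.$$

Replacing $n$ by a Poisson variable $m$ of mean $n$ therefore costs $\lesssim B\,\mathbb E|\sqrt m-\sqrt n|\le B$.

Next, fix $r$ and $\mu$, and let $w$ be the hybrid at time $t$ plus $w_1$. For an independent $Z'$, put $p(x)=\mathbb EF(w+xZ')$. Then $p'(0)=0$, and $0\le p''\le1$ by (3.3). Differentiating the Poisson series gives

$$\frac d{dt}\mathbb EF(w)=n'\int\big(p(x)-p(0)\big)\,(\gamma-\mu)(dx)=n'\int p''(y)\big(k_\gamma(y)-k_\mu(y)\big)\,dy.$$

Here $k_\mu(y)=\int_{xy>0}(|x|-|y|)_+\,\mu(dx)$, and $k_\gamma$ is defined in the same way. Each kernel has integral $1/2$ and lies between $0$ and $5\gamma$. Thus $\phi=(k_\gamma-k_\mu)/\gamma$ is admissible in Lemma 3.3.

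Let $(g_i,z_i)$ be the points and marks of the component with intensity $tn'\gamma$. The Mecke formula [20, Theorem 4.1] expresses a sum over these points by adding one independent point. It gives

$$tn'\int p''\phi\,d\gamma=\mathbb E\sum_i\phi(g_i)\langle\nabla^2F(w)z_i,z_i\rangle.$$

By Lemma 3.3, the derivative is $\lesssim(\theta+B\omega/\sqrt\theta)/t$ in absolute value. It is also at most $5n'$. So $\mathbb EF(w)$ varies by $\lesssim\theta+B\omega/\sqrt\theta$ over $0\le t\le1$.

With the first choice of $\mu$ and $r=0$, this path joins the Poisson version of $S$ to the hybrid with $(r,t)=(0,1)$. With the second choice, it joins $(r,1)$ to $(r+1,1)$. Hence $\lesssim1$ such paths connect any of the Poisson hybrids to the one with $(r,t)=(r_0,1)$.

For the last step, replace $F$ by $\bar F(w)=\mathbb EF(w+Bg)$, with $g$ standard Gaussian in $\mathbb R^N$. This costs $\lesssim B$. Gaussian integration by parts gives $|\partial_z^3\bar F|\le2N\|z\|_\infty^3/B^2$. Now interpolate by multiplying the Poisson intensity by $1-t$ and adding $\sqrt t\,\tilde S$. The terms of order at most two cancel in the derivative. What remains is at most $cn'N2^{-3r_0}B\le cB$. ∎

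**Proof of Theorem 3.1.** For (a), use Lemma 3.4 with $\tau=0$, $\omega=B\sqrt n$ and $\theta=B^2+B^{4/3}n^{1/3}$.

For (b), observe that $\tau\mapsto\mathbb EF_0(S'+\tau V^*G_0)-F_0(0)$ is nonnegative, convex and nondecreasing on $[0,\infty)$ for each hybrid $S'$. Let $\Omega(\tau)$ be $B^2$ plus its supremum over all hybrids. Then $\Omega(1)\lesssim B\sqrt n$.

Let $\tau>0$ and $\eta\gtrsim1$ satisfy $\tau+\eta\le1$. Put $\Omega=\Omega(\tau+\eta)$ and $\theta=(B\Omega)^{2/3}\in[B^2,\Omega]$. For $w=S'+\tau V^*G_0$, integration by parts in $G_0$ and convexity give

$$\tau\,\mathbb E\operatorname{tr}\big(V\nabla^2F(w)V^*\big)=\frac d{d\tau}\mathbb EF(w)\le\frac{\Omega+\theta\log N}\eta\lesssim\Omega.$$

By (3.4), Lemma 3.4 applies with $\omega=\Omega/\tau$. So every hybrid satisfies

$$|\mathbb EF_0(S'+\tau V^*G_0)-\mathbb EF_0(\tilde S+\tau V^*G_0)|\lesssim\tau^{-1}\big(B\,\Omega(\tau+\eta)\big)^{2/3}.\tag{3.7}$$

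Take $\eta=\tau_0/(2\lceil\log_2n\rceil)$. For $\tau_0/2\le\tau\le\tau_0-\eta$, (3.7) and Young's inequality give

$$\Omega(\tau)\le\omega_*+\Lambda^cB^2+\tfrac12\Omega(\tau+\eta).$$

After $\lceil\log_2n\rceil$ iterations we obtain $\Omega(\tau_0/2)\lesssim\omega_*$.

Now apply (3.7) with $S'=S$, $\eta=\tau_0/4$ and $\tau=\eta(B^2/\omega_*)^{1/6}$. By convexity, deleting $\tau V^*G_0$ changes each expectation by at most $2\tau\,\Omega(\tau_0/2)/\tau_0\lesssim\tau\omega_*$. Both errors are $\lesssim B^{1/3}\omega_*^{5/6}$. ∎

## 4 Empirical minimization is Gaussian

We work in the setting of Lemma 2.2 and put $B=16U^2(1+b)$. Let $\mathcal H=\{f_\beta:\beta\in\mathbb R^d\}\subset L_2(P)$ and $h_\beta=\sqrt n(f_\beta-f^*)$. Regard $G$ as an element of $\mathcal H$, and define $W\in\mathcal H$, through

$$\langle G,f_\beta\rangle=\langle G,\beta\rangle,\qquad\langle W,f_\beta\rangle=\sqrt n\,(P_n-P)(\xi f_\beta).$$

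Both are almost surely well defined. With $\mathcal J(\beta)=P\ell_\beta+\lambda\|\beta\|_1/\sqrt n$, put

$$Q(h)=n\min\{\mathcal J(\beta)-\mathcal J(\beta^*):\|\beta\|_1\le b,\ h_\beta=h\},\qquad\Phi(w)=\max_h\big(2\langle w,h\rangle-Q(h)\big).$$

An empty minimum is $+\infty$. Let $u(w)$ be the maximizer in the definition of $\Phi$. Then $u(0)=0$, $\Phi(0)=0$ and $h_{\tilde\beta}=u(G)$.

List $0,\pm be_1,\dots,\pm be_d$ as $\beta_1,\dots,\beta_N$. Let $p_j=h_{\beta_j}$ and $V\alpha=\sum_j\alpha_jp_j$. The norm $\|\beta\|_1$ is the least value of $\sum_j\alpha_j\|\beta_j\|_1$ over representations $\beta=\sum_j\alpha_j\beta_j$ with $\alpha\in\Delta$. Hence, for suitable numbers $y_j$,

$$Q(h)=\|h\|^2+\pi(h),\qquad\pi(h)=\min\Big\{\sum_j\alpha_jy_j:\alpha\in\Delta,\ V\alpha=h\Big\}.$$

Since $\pi$ is convex, $u$ is $1$-Lipschitz, $\nabla\Phi=2u$, and

$$2\langle w,h\rangle-Q(h)\le\Phi(w)-\|h-u(w)\|^2.\tag{4.1}$$

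In particular, $\|u(w)\|^2\le\Phi(w)$.

We have $\Phi(w)=F_0(2V^*w)$ for $\Psi=\|\cdot\|^2$. For $0<x\le2$, the vector $2xV^*W$ is a sum of $n$ independent copies of a centered vector satisfying (3.1). Theorem 3.1 therefore compares $xW$ with $xG$.

The next two lemmas lead from optimal values back to estimators. Let $\hat h=h_{\hat\beta}$, and let $\psi_0(h)=\|h+\sqrt n(f^*-f_0)\|$, so that $\psi_0(h_\beta)=\sqrt n\|f_\beta-f_0\|$.

**Lemma 4.1** *Let $\mathcal E=\Phi(W)-2\langle W,\hat h\rangle+Q(\hat h)$. Then $\|\hat h-u(W)\|^2\le\mathcal E$, and*

$$\mathbb E\mathcal E\lesssim B\big(\sqrt{nR_n}+\mathcal W(u(W),u(G))+B\big).$$

**Proof.** The first claim is (4.1). Expanding the square in (1.1) shows that $\hat h$ maximizes $2\langle W,h\rangle-Q(h)-e(h)$, where $e(h_\beta)=n(P_n-P)(f_\beta-f_0)^2$. Apply Lemma 2.1(ii) to the vector $(X,f_0)$. With high probability, $|e(h_\beta)|\lesssim B(\psi_0(h_\beta)+B)$ whenever $\|\beta\|_1\le b$. On this event,

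$$\mathcal E\le|e(\hat h)|+|e(u(W))|\lesssim B\big(\psi_0(u(W))+\sqrt{\mathcal E}+B\big),$$

so $\mathcal E\lesssim B(\psi_0(u(W))+B)$. Now take expectations, using that $\psi_0$ is $1$-Lipschitz and $\mathbb E\psi_0(u(G))^2=nR_n$. ∎

Perturbing the objective by a test function is a familiar device in proofs of universality; compare [15, 25]. For $\zeta>0$, call $\psi:\mathcal H\to\mathbb R$ a *$\zeta$-test function* if it is $C^2$ and $1$-Lipschitz, with $\|\nabla^2\psi\|\le1/\zeta$. Put

$$\Phi_\psi(w)=\max_h\big(2\langle w,h\rangle-Q(h)+\zeta\psi(h)\big).$$

Theorem 3.1 applies to $\Phi_\psi$, with $\Psi=\|\cdot\|^2-\zeta\psi$. By (4.1),

$$0\le\Phi_\psi(w)-\Phi(w)-\zeta\psi(u(w))\le\zeta^2/4.\tag{4.2}$$

**Lemma 4.2** *If $|\mathbb E\Phi_\psi(W)-\mathbb E\Phi_\psi(G)|\lesssim\zeta^2$ for all $\zeta$-test functions, then $\mathcal W(u(W),u(G))\lesssim\zeta$.*

**Proof.** Apply the hypothesis to $\psi$ and to $0$. By (4.2), $|\mathbb E\psi(u(W))-\mathbb E\psi(u(G))|\lesssim\zeta$.

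For an arbitrary $1$-Lipschitz function $\chi$, consider the Lasry–Lions regularization [19]

$$x\mapsto\sup_y\inf_z\Big(\chi(z)+\frac{\|y-z\|^2}{4\zeta}-\frac{\|x-y\|^2}{2\zeta}\Big).$$

It is $1$-Lipschitz, lies within $\zeta$ of $\chi$, and has a $1/\zeta$-Lipschitz gradient. A slight mollification turns it into a $\zeta$-test function. Kantorovich–Rubinstein duality finishes the proof. ∎

**Proof of Theorem 1.1.** By Theorem 3.1(a), Lemma 4.2 applies with $\zeta=B^{2/3}n^{1/6}$. Since $B\lesssim\zeta$, Lemma 4.1 gives

$$\mathcal W(\hat h,u(G))\lesssim\zeta+(B^2nR_n)^{1/4}.$$

Divide by $\sqrt n$ to obtain the displayed bound. If $f_0=f^*$ in the original problem, then

$$\|\tilde f-f^*\|^2\le\mathcal J(\tilde\beta)-\mathcal J(\beta^*)\le4b\|G\|_\infty/\sqrt n,$$

so $R_n\lesssim\sqrt\rho$. ∎

### 4.1 Noisy responses

Assume (2.1). The covariance of $G$ in $\mathcal H$ then lies between $\sigma^2I/4$ and $U^2I$. Put $\varphi(x)=\mathbb E\Phi(xG)$. The next lemma uses Stein's formula for the degrees of freedom of a polyhedral estimator, as in [24].

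**Lemma 4.3** *There is $\eta$ with $1\lesssim\eta\le1/4$ such that $\varphi$, $\varphi'$ and (almost everywhere) $\varphi''$ are $\lesssim nR_n+1$ on $[1-2\eta,1+2\eta]$.*

**Proof.** Project the lower faces of $\operatorname{conv}\{(p_j,y_j)\}$ to $\mathcal H$. This subdivides the domain of $\pi$ into cells on which $\pi$ is affine. On the relative interior of a cell, $\partial\pi$ is constant and lies in a translate of the orthogonal complement of the cell's direction space.

Recall that $u(w)=h$ exactly when $w\in h+\partial\pi(h)/2$. So the preimage of the relative interior of a cell is convex, and on it $u$ is the orthogonal projection onto the direction space, followed by a translation. Thus, for almost every $w$, the Jacobian $\Pi(w)$ of $u$ is an orthogonal projection, of rank $k(w)$ say. Its range and the point $u(w)$ lie in the span of $k(w)+1$ of the $p_j$.

Let $z$ be the projection of $\sqrt n(f_0-f^*)$ onto $\mathcal H$. Let $\Pi_J$ project onto the span of $z$ and $(p_j)_{j\in J}$. By Gaussian concentration and a union bound, with high probability $\|\Pi_JG\|^2\lesssim|J|+1$ for all $J$. For $1/2\le x\le2$, integration by parts gives

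$$\varphi'(x)=2\mathbb E\langle G,u(xG)\rangle\gtrsim\mathbb Ek(xG).$$

The function $\varphi'$ is Lipschitz, and for almost every such $x$,

$$\varphi''(x)=2\mathbb E\|\Pi(xG)G\|^2\lesssim\mathbb Ek(xG)+1\lesssim\varphi'(x)+1.\tag{4.3}$$

Moreover, $u(G)-z$ lies in the range of some $\Pi_J$ with $|J|\le k(G)+1$, and $\mathbb E\|u(G)-z\|^2\le nR_n$. Hence

$$\varphi'(1)=2\mathbb E\langle G,u(G)-z\rangle\lesssim\sqrt{(\varphi'(1)+1)\,nR_n},$$

and so $\varphi'(1)\lesssim nR_n+1$. The lemma follows from (4.3), Gronwall's inequality and $0\le\varphi(x)\le x\varphi'(x)$. ∎

**Proof of Theorem 1.3.** Put $\mathcal D=B^2+nR_n$ and $\varepsilon=(B^2/\mathcal D)^{1/12}$. Up to powers of $\Lambda$, these equal $n(R_n+\rho)$ and $\varepsilon_n$. Let $\tau_0=\sigma\eta$, with $\eta$ from Lemma 4.3.

For $|x-1|\le\eta$, the covariance of $xG+\tau_0G_0/2$ is dominated by that of $(x+\eta)G$. Since $\Phi$ is convex, Lemma 4.3 gives

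$$\mathbb E\Phi(xG+\tau_0G_0/2)\lesssim\mathcal D.\tag{4.4}$$

Take $\zeta=\varepsilon\sqrt{\mathcal D}$. By (4.2), every $\zeta$-test function satisfies

$$\Phi_\psi(w)-\Phi_\psi(0)\le\Phi(w)+\zeta\sqrt{\Phi(w)}+\zeta^2/4.$$

Thus $\omega_*\lesssim\mathcal D$ in Theorem 3.1(b), and the error there is $\lesssim B^{1/3}\mathcal D^{5/6}=\zeta^2$. Lemmas 4.2 and 4.1 now give

$$\mathbb E\mathcal E\lesssim B\sqrt{\mathcal D}\le\varepsilon^2\mathcal D,\qquad\mathcal W(\hat h,u(G))\lesssim\varepsilon\sqrt{\mathcal D}.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\psi_0(u(G))\le U^2$. Hence $\mathbb E|\psi_0(u(G))-\sqrt{nR_n}|\lesssim1$, and the first assertion follows.

For the second, let $|x-1|\le\eta$. By (4.4) and Theorem 3.1(b), $|\mathbb E\Phi(xW)-\varphi(x)|\lesssim\varepsilon^2\mathcal D$. If $W^{(i)}$ is obtained by resampling the $i$-th observation, then

$$\Phi(xW)-\Phi(xW^{(i)})\le2x\langle W-W^{(i)},u(xW)\rangle.$$

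The Efron–Stein inequality and Lemma 2.1(ii) therefore give $\operatorname{Var}\Phi(xW)\lesssim\mathbb E\|u(xW)\|^2+B^2\lesssim\mathcal D$. Consequently,

$$\mathbb E|\Phi(xW)-\varphi(x)|\lesssim\varepsilon^2\mathcal D.\tag{4.5}$$

By the definitions of $\Phi$ and $\mathcal E$,

$$(x-1)Q(\hat h)\le\Phi(xW)-x\Phi(W)+x\mathcal E.$$

On the Gaussian side, $\mathbb EQ(u(G))=\varphi'(1)-\varphi(1)$, so Lemma 4.3 gives

$$\big|\varphi(x)-x\varphi(1)-(x-1)\mathbb EQ(u(G))\big|\lesssim(x-1)^2\mathcal D.$$

Use these two inequalities and (4.5) at $x=1\pm\varepsilon\eta$. They yield $\mathbb E|Q(\hat h)-\mathbb EQ(u(G))|\lesssim\varepsilon\mathcal D$. For $\lambda=0$ we have $Q(h_\beta)=n(P\ell_\beta-P\ell_{\beta^*})$, so this is the second assertion. ∎

### 4.2 The limits of the approximation

The term $\rho$ in Theorem 1.3 is needed even for $d=1$. Let $X$ equal $1$ with probability $1/n$ and $n^{-2}$ otherwise. Let $Y$ be an independent standard Gaussian variable, and take $\lambda=0$ and $f_0=f^*=0$. Then $R_n\le1/n$. With probability tending to $1/e$, no $X_i$ equals $1$ and $|\hat\beta|=b$. On this event $\|\hat f\|^2\ge b^2/n$.

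The example for Theorem 1.2 uses noiseless observations to impose an asymmetric cost on each value fitted at a noisy point. The error then detects the skewness of the noise.

**Proof of Theorem 1.2.** Let $m$ be a power of $4$ with $m\le n^{2/3}<4m$. Put $p=1/\log n$, $q=n/(4m)$ and $a_n=mp/(qn)$.

Index $\mathbb R^m$ by binary strings, and let $H_{ij}=(-1)^{i\cdot j}$ and $H'_{ij}=(-1)^{i_1i_2+i_3i_4+\cdots}H_{ij}$. Both are Hadamard matrices. Summing over one pair of bits at a time shows that all entries of $H'^{\top}H$ are $\pm\sqrt m$.

The design space consists of three blocks of $m$ points, with masses $p/n$, $1/(4m)$ and $1/(4m)$ per point, and one further point $o$ carrying the remaining mass. For $a,s\in\mathbb R^m$ put $z=Ha$. Let $f_{a,s}$ equal $z$ on each of the first two blocks, $H'^{\top}(z/\sqrt m-s)$ on the third, and $0$ at $o$. Then

$$n\|f_{a,s}\|^2=(p+q)|z|^2+q\,|z-\sqrt m\,s|^2.\tag{4.6}$$

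The $3m+1$ covariates are $1_o$, $1_o\pm f_{e_j,0}$ and $1_o+f_{0,e_j}$. All are bounded by $1$. Let $Y=20$ at $o$ and $Y=0$ on the last two blocks. On the first block, let $Y$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. There $Y$ has mean $0$, and $Y_+^2$ and $Y_-^2$ have means $4/5$ and $1/5$.

We first show that all minimizers lie in the probability simplex. Suppose that $\|\beta\|_1\le1$ and $y=1-\sum_j\beta_j>0$. Delete the negative coordinates of $\beta$ and put the missing weight on the covariate $1_o$. This moves $\beta$ by $y$ in $\ell_1$. The loss falls by at least $38y$ at $o$ and rises by at most $6y$ elsewhere. Any risk that gives $o$ mass at least $1/3$ therefore falls by more than $8y$. The Gaussian term in (1.2) changes by at most $2\|G\|_\infty y/\sqrt n$.

So, outside an event of probability $o(n^{-2})$, the population, empirical and Gaussian minimizers all have the form $1_o+f_{a,s}$, with $s\ge0$ and $\|a\|_1+\|s\|_1\le1$. In particular, $f^*=1_o$.

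On this set, $n$ times the objective is, up to an additive constant, a quadratic form minus $2\langle w,z\rangle$.

- For (1.2), the form is (4.6), and the $w_i$ are independent $N(0,p)$ variables.
- For (1.1), $w_i$ is the sum of the responses observed at the $i$-th point of the first block. With probability tending to one, the form is uniformly $1+o(1)$ times (4.6). Indeed, each point of the last two blocks is sampled $(1+o(1))q$ times, and each point of the first is sampled $o(q)$ times.

Ignore the $\ell_1$ constraint for the moment, and minimize over the cone $s\ge0$. At a minimizer over a cone, the quadratic form equals minus the minimum. For (4.6), the optimal $s$ is $z_+/\sqrt m$, and the problem separates over the coordinates of $z$. In both cases, therefore, the minimizer satisfies

$$n\|f_{a,s}\|^2=(1+o(1))\sum_i\Big(\frac{(w_i)_+^2}{p+q}+\frac{(w_i)_-^2}{p+2q}\Big).$$

In the Gaussian case this is $(\frac12+\frac14+o(1))\,mp/q$. In the empirical case, $(1+o(1))mp$ points of the first block are sampled exactly once. Those sampled more often contribute $O(mp^2)$ to $\mathbb E|w|^2$. The value is thus $(\frac45+\frac1{10}+o(1))\,mp/q$, in probability.

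Finally, (4.6) gives

$$\|a\|_1+\|s\|_1\le2|z|+|z-\sqrt m\,s|\le c\sqrt{mp}/q\le4c\sqrt p\to0,$$

so the omitted constraint holds. In the Gaussian case it holds outside an event of probability $o(n^{-2})$. Since $\|\tilde f-f^*\|\le2$, the limit of $R_n/a_n$ follows as well. ∎

## 5 An oracle inequality for cross-validation

The oracle inequality of [1] compares a regularized estimator with the best upper bound over all radii. Theorem 1.3 allows a comparison with the errors actually achieved. Consistency and rates for the cross-validated lasso were obtained in [5, 8, 16].

Fix candidates $(b_j,\lambda_j)_{j\le J}$ with $b_j\le b\le\sqrt{n/2}$. Split the sample into $K\ge2$ equal folds. Fit each candidate on the complement of each fold, using (1.1) with $n$ replaced by $m=n(K-1)/K$, also in the penalty. Let $\hat\jmath$ minimize the average held-out squared loss, and let $\hat f_j$ be the fit of the $j$-th candidate on the whole sample.

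**Corollary 5.1** *Suppose that Assumption 1.1 and (1.3) hold, with $f_0=\mathbb E(Y|X)$. For $0<\varepsilon,\delta<1$, with probability at least $1-\delta$,*

$$\|\hat f_{\hat\jmath}-f_0\|^2\le\Big(\frac K{K-1}+\varepsilon\Big)\min_{j\le J}\|\hat f_j-f_0\|^2+\Big(\frac{\Lambda JK}{\varepsilon\delta}\Big)^c\rho.$$

**Proof.** Fix a candidate. For sample size $x^{-2}$, the residual $v_x=\tilde f-f_0$ minimizes $\|v\|^2+x\,\chi(v)$, where the convex function $\chi$ depends on $G$ but not on $x$. Monotonicity of $\partial\chi$ gives $\langle v_x/x-v_y/y,\ v_x-v_y\rangle\le0$. By the Cauchy–Schwarz inequality,

$$(\|v_x\|-\|v_y\|)\big(\|v_x\|/x-\|v_y\|/y\big)\le0.$$

Thus $\|v_x\|\le\|v_y\|\le(y/x)\|v_x\|$ for $x<y$, and

$$R_n\le R_m\le\frac K{K-1}R_n.\tag{5.1}$$

Write $s\approx t$ if $|s-t|\le\varepsilon t+(\Lambda JK/(\varepsilon\delta))^c\rho$. Apply Theorem 1.3 together with the inequalities of Markov and Young. With probability at least $1-\delta/2$, each of the $J(K+1)$ fits $f$ satisfies $\|f-f_0\|^2\approx R_n$ or $\|f-f_0\|^2\approx R_m$, according to its sample size.

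For fixed $\beta$ with $\|\beta\|_1\le b$, the variable $\ell_\beta-\xi^2=(f_\beta-f_0)(f_\beta-f_0-2\xi)$ has mean $\|f_\beta-f_0\|^2$. Both factors have $\psi_1$ norm $\lesssim1+b$. Truncating the second shows that the variance is $\lesssim(1+b)^2(\|f_\beta-f_0\|^2+1/n)$.

Apply Chebyshev's inequality on each fold, conditionally on its complement. Outside a further event of probability $\delta/2$, the score of every candidate, minus the common term $P_n\xi^2$, is $\approx R_m$. So $\hat\jmath$ minimizes $R_m$ to this accuracy. The result follows from (5.1), after dividing $\varepsilon$ by an absolute constant. ∎
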